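# Adaptive Crawling with Cautious Users under an Average Budget

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A socialbot can befriend a cautious user only after collecting a threshold number of mutual friends. Li, Pan, Tong and Pan state the resulting problem, ACCU, once with a hard limit on the number of friend requests and once with a limit on their expected number. We ask whether the difference matters, and show that it changes the approximability of the problem. Consider $n$ users with independent links and responses and no links between cautious users. Let $\gamma$ be the largest ratio of the friend-of-friend benefit that a cautious user exposes to that user's own benefit. Under the average budget, if all thresholds are at most a constant $\theta$, a polynomial-time strategy approximates the fully adaptive optimum within $O((1+\gamma)\log^{2\theta-1}n)$. Under the hard budget, no ratio $2^{(\log n)^{1-\varepsilon}}$ is achievable even for $\theta=2$ and $\gamma=0$, assuming the randomized Almost-Exponential Time Hypothesis. For arbitrary thresholds and an average budget, we obtain the ratio $O((1+\gamma)\log n)$ against the optimum with thresholds raised by $O(\sqrt{\theta_v\log n}+\log n)$. No raise is needed on deterministic instances. Under standard complexity assumptions, the factor $\gamma$ is necessary and the deterministic ratio is nearly optimal.**

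*Index Terms*—**Adaptive Crawling, Online Social Network, Adaptive Non-submodular Optimization, Reverse Hypercontractivity**

## I. Introduction

Socialbots harvest private data from Online Social Networks (OSNs) by sending friend requests and reading the profiles of those who accept. In the Adaptive Crawling with Cautious Users (ACCU) problem [1], reckless users accept at random, while a cautious user $v$ accepts only with at least $\theta_v$ mutual friends. The guarantee given in [1] for the greedy algorithm is $1-e^{-\lambda}$, where $\lambda$ is an adaptive submodular ratio. It tends to zero as the benefit of a cautious user grows, so it says least about the most valuable targets.

The budget appears in [1] in two forms. Definition 1 there allows at most $k$ requests, while program (2) bounds their expectation by $k$. The second form suits an attacker who runs many campaigns and pays for the total. For submodular benefits such a distinction typically costs a constant factor. We ask whether caution is still a computational obstacle when the budget binds only on average.

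The comparison with Densest $k$-Subgraph and Densest Subgraph suggests that it may not be. However, ACCU does not reduce to a deterministic density problem. Take a star with $1/q$ leaves whose vertices accept with probability $q$, and subdivide each edge by a cautious user with threshold two and benefit one. Asking the leaves only after the center accepts earns $\Omega(q)$ per request. Fixing the reckless targets in advance earns at most $q^2$. A useful relaxation must therefore capture adaptive decisions without describing a decision tree.

Our relaxation lets each cautious user plan using only its own mutual friends, and charges each reckless user the largest demand that any plan places on it. The main technical step shows that this maximum costs only polylogarithmically more than an adaptive strategy pays. Our contributions are as follows, with $\gamma$ defined in Section II.

- For an average budget and thresholds at most a constant $\theta$, we give an $O((1+\gamma)\log^{2\theta-1}n)$-approximation that uses $\theta+1$ rounds of requests (Theorem 1). The guarantee does not involve $\lambda$.
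- For an average budget and arbitrary thresholds, we obtain the ratio $O((1+\gamma)\log n)$ against the optimum with thresholds raised by $O(\sqrt{\theta_v\log n}+\log n)$, and against the true optimum on deterministic instances (Theorem 2).
- We show that the hard budget inherits the hardness of Densest $k$-Subgraph at threshold two (Theorem 3). Under standard complexity assumptions, the factor $\gamma$ is necessary and the deterministic ratio is nearly optimal (Theorems 4 and 5).

**Related Works.** Guarantees for adaptive greedy algorithms rest on adaptive submodularity [2] or on a ratio measuring the distance from it [1], [3]. Adaptivity gaps for stochastic probing are known for submodular, XOS and subadditive objectives [4], [5]. These classes exclude the complementarity that thresholds create. We know of no earlier polylogarithmic approximation for ACCU under either budget.

The closest deterministic problem is Minimum Density Sub-Collection. Shi et al. [6] approximate it within $O(\theta\log^2 n)$, and Ran et al. [7] remove the dependence on $\theta$ with bounds containing a product of two logarithms. Our linear program for Theorem 2 is essentially that of [6], and our rounding gives $O(\log n)$.

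We borrow several tools. Rounding at a common random level follows Charikar [8], and the coloring follows [9]. Lemma 2 is a variant of the reverse hypercontractive inequalities of Mossel, Oleszkiewicz and Sen [10]. Double coverage was related to Densest $k$-Subgraph in [11], without a charge for collecting an element. The geometric scales in Theorem 5 come from Unique Coverage [12].

**Organization.** Section II defines the problem. Section III presents the algorithms and their guarantees. Section IV proves the hardness results, and Section V concludes.

## II. Problem Formulation

### A. Models

**Network Model.** There are $n\ge3$ users, divided into reckless users $V_R$ and cautious users $V_C$. A link $uv$ exists when a bit $X_{uv}$ equals one, which has probability $p_{uv}$. As in [1], there are no links inside $V_C$. The attacker starts without friends and sees the links of each user who accepts.

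**Friend Request Acceptance Models.** A reckless user $u$ accepts when a bit $X_u$ equals one, which has probability $q_u$. We may assume that $u$ is asked at most once. A cautious user $v$ accepts exactly when at least $\theta_v\ge1$ of its neighbors are already friends of the attacker. All bits are independent, and together they form the realization $\phi$. We say that $u\in V_R$ *reaches* $v\in V_C$ if $X_u=X_{uv}=1$. This has probability $r_{uv}=q_up_{uv}$.

**Benefit Model.** A friend $z$ yields $B_f(z)$. A non-friend linked to a friend yields $B_{fof}(z)$, where $0\le B_{fof}(z)\le B_f(z)$. With $0/0=0$, define
$$\gamma=\max_{v\in V_C}\frac{\sum_u p_{uv}B_{fof}(u)}{B_f(v)}.$$
In the main experiments of [1], cautious users have degree at most $100$ and benefit $50$, and $B_{fof}=1$. Hence $\gamma\le2$ there.

### B. Problem Definition

A strategy $\pi$ may be adaptive and randomized. We write $f_{avg}(\pi)$ for its expected benefit.

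**Definition 1** (Average and hard budgets). *Let $k\ge1$ be an integer. $\mathrm{OPT}$ is the largest $f_{avg}(\pi)$ over strategies that send at most $k$ requests in expectation. $\mathrm{OPT}^{hard}\le\mathrm{OPT}$ is the largest over strategies that never send more than $k$.*

A $c$-approximation is a randomized polynomial-time strategy that obeys the relevant budget and earns at least $1/c$ of the corresponding optimum in expectation. We also write
$$C(\pi)=\sum_{v\in V_C}B_f(v)\Pr[\pi\text{ befriends }v].$$

## III. The Chain Rounding Algorithm and Its Theoretical Guarantees

Sections III-A and III-B assume that $\theta_v\le\theta$ for all $v$.

### A. The Chain Rounding Algorithm

A *chain* of $v\in V_C$ is a sequence $\alpha$ of at most $\theta_v$ distinct reckless users $u$ with $r_{uv}>0$. Let $H_{v\alpha}$ be the event that all of them reach $v$, and let $r_{v\alpha}=\Pr[H_{v\alpha}]$. We write $\alpha u$ for $\alpha$ followed by $u$. Sums over such expressions include only chains.

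A *plan* $a$ gives each chain a number $a_{v\alpha}\ge0$, with $a_{v\emptyset}=1$ and
$$a_{v,\alpha u}\le a_{v\alpha},\qquad \sum_u r_{uv}\,a_{v,\alpha u}\le a_{v\alpha}\qquad(|\alpha|<\theta_v).\tag{1}$$
There are at most $m=n^{\theta+1}$ variables. Define
$$s_v(a)=\sum_{|\alpha|=\theta_v}r_{v\alpha}a_{v\alpha},\qquad D_u(a,\phi)=\max_{v\in V_C}\sum_\alpha a_{v,\alpha u}\mathbf 1[\phi\in H_{v\alpha}].$$
Here $s_v$ represents the probability of befriending $v$, and $D_u$ is the largest demand for a request to $u$. The cost of a plan is
$$\mathrm{cost}(a)=\sum_v s_v(a)+\sum_u\mathbb E\,D_u(a,\phi).$$
Set $\Lambda=\lceil e(4\ln m)^{2\theta-2}\rceil$. If $p_{uv}\in\{0,1\}$ for every cautious $v$, use the exponent $\theta-1$ instead.

**Algorithm 1: Chain Rounding**

1. Sample $O(m^3\log m)$ realizations from the prior. Find a plan $a$ maximizing $\sum_vB_f(v)s_v(a)$ subject to its sample-average cost being at most $\Lambda k+2$. This is a linear program.
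2. Color the reckless users independently and uniformly from $\{1,\dots,\theta\}$. Call a chain *ordered* if its $i$-th user has color $i$ for every $i$. Draw $\tau$ uniformly from $(0,1]$, and start an empty table $\psi$ of bits.
3. For $j=1,\dots,\theta$:
   - For each $u$ of color $j$, compute $x_u=\max_v\sum_\alpha a_{v,\alpha u}\mathbf 1[\psi\in H_{v\alpha}]$, summing over ordered $\alpha$ of length $j-1$.
   - Request each such $u$ independently with probability $\min(1,x_u/\tau)$.
   - For all $u$ of color $j$ and all $v\in V_C$, enter $X_u$ and $X_{uv}$ in $\psi$. Copy the observed bits and draw the others from the prior.
4. For $v\in V_C$, let $Y_{vj}=\sum_\alpha a_{v\alpha}\mathbf 1[\psi\in H_{v\alpha}]$, summing over ordered $\alpha$ of length $j$. Let $y_v=\min_{0\le j\le\theta_v}Y_{vj}$. Request $v$ if $\tau\le y_v$.

### B. Theoretical Guarantee

We first dispose of all benefits other than $C(\pi)$. We then show that every strategy yields a cheap plan, and finally analyze the rounding.

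**Lemma 1.** *In polynomial time one can find a one-round strategy with average budget $k$ whose expected benefit $R$ satisfies*
$$f_{avg}(\pi)\le4R+(1+\gamma)C(\pi)$$
*for every $\pi$ with average budget $k$. This strategy does not depend on the thresholds.*

*Proof.* Over $x\in[0,1]^{V_R}$ with $\sum_ux_u\le k$, maximize
$$F(x)=\sum_uq_ux_uB_f(u)+\sum_zB_{fof}(z)\min\Big(1,\sum_{u\in V_R}q_up_{uz}x_u\Big).$$
This is a linear program. Request each $u$ independently with probability $x_u$. User $z$ gains a link to a friend with probability at least $1-1/e$ times the minimum above. A user counted in both sums yields at least half of its two terms. Hence $R\ge F(x)/4$.

Now let $x^\pi_u=\Pr[\pi\text{ requests }u]$. If $z$ ends as a friend-of-friend, it was never a friend, so each link $uz$ was unobserved until $u$ accepted. Thus $z$ ends as a friend-of-friend through a reckless $u$ with probability at most $q_up_{uz}x^\pi_u$. It does so through a cautious $v$ with probability at most $p_{vz}\Pr[\pi\text{ befriends }v]$. Summing gives $f_{avg}(\pi)\le F(x^\pi)+(1+\gamma)C(\pi)$. □

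**Lemma 2.** *Let $\phi$ have a finite product distribution. Form $\phi'$ by independently copying each coordinate with probability $\rho\le1/4$ and redrawing it otherwise. For functions $f,g$ with values in $[0,1]$,*
$$\mathbb E[f(\phi)g(\phi')]\ge(\mathbb Ef\cdot\mathbb Eg)^{1+4\rho}.$$

*Proof.* Let $\nu=1/(1+4\rho)\in[1/2,1]$ and $\|f\|_\nu=(\mathbb Ef^\nu)^{1/\nu}$. We prove, for all nonnegative $f,g$, that
$$\mathbb E[f(\phi)g(\phi')]\ge\|f\|_\nu\|g\|_\nu.\tag{2}$$
The lemma follows because $t^\nu\ge t$ on $[0,1]$.

Consider one coordinate and normalize $\mathbb Ef=\mathbb Eg=1$. Put $A=\mathbb E\sqrt f$, $B=\mathbb E\sqrt g$ and $\Delta=2-A-B$. Then
$$\mathbb E(\sqrt f-\sqrt g)^2\le2\mathbb E(\sqrt f-1)^2+2\mathbb E(\sqrt g-1)^2=4\Delta.$$
Hence $\mathbb E[fg]\ge2\mathbb E\sqrt{fg}-1\ge1-4\Delta$, and
$$\mathbb E[f(\phi)g(\phi')]=1-\rho+\rho\,\mathbb E[fg]\ge1-\rho\min(1,4\Delta)\ge e^{-8\rho\Delta}.$$
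Hölder's inequality gives $\mathbb Ef^\nu\le A^{2(1-\nu)}$, that is, $\|f\|_\nu\le A^{8\rho}$. The same holds for $g$ and $B$. Since $AB\le e^{-\Delta}$, (2) follows.

For several coordinates, apply this case to the last coordinate. Then apply induction to the two functions obtained by taking the $\nu$-norm in that coordinate. □

The next lemma is the core of the analysis. Although different cautious users may demand $u$ in different realizations, taking the maximum of their demands is affordable.

**Lemma 3.** *For every $\pi$ with average budget $k$, there is a plan $a$ with $s_v(a)=\Pr[\pi\text{ befriends }v]$ for all $v$ and $\mathrm{cost}(a)\le\Lambda k+1$.*

*Proof.* While $\pi$ runs, keep for each $v$ the list of requested users that reach $v$, in order of request. Let $L_{v\alpha}$ be the event that the final list begins with $\alpha$, and put $b_{v\alpha}=\Pr[L_{v\alpha}]/r_{v\alpha}$.

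For $|\alpha|<\theta_v$, let $A_{v\alpha u}$ be the event that $u$ is requested while the list equals $\alpha$. At that moment $v$ is not a friend, so $X_u$ and $X_{uv}$ are unobserved. Hence $\Pr[L_{v,\alpha u}]=r_{uv}\Pr[A_{v\alpha u}]$. Since $A_{v\alpha u}\subseteq L_{v\alpha}\subseteq H_{v\alpha}$, we obtain
$$b_{v,\alpha u}=\Pr[A_{v\alpha u}\mid H_{v\alpha}]\le b_{v\alpha}.$$
For different $u$, the events $L_{v,\alpha u}$ are disjoint subsets of $L_{v\alpha}$. Thus $b$ satisfies (1).

Let $a=b$, except that for $|\alpha|=\theta_v$ we set
$$a_{v\alpha}=\Pr[L_{v\alpha}\text{ and }\pi\text{ befriends }v]/r_{v\alpha}\le b_{v\alpha}.$$
Then $a$ is a plan with the required values $s_v(a)$.

Fix $u$. Let $v^*(\phi)$ attain the maximum in $D_u(a,\phi)$, with ties broken in a fixed order. Put $\beta_{v\alpha u}=\Pr[v^*=v\mid H_{v\alpha}]$. Then
$$\mathbb ED_u\le\sum_{v,\alpha}r_{v\alpha}\,b_{v,\alpha u}\,\beta_{v\alpha u}.\tag{3}$$

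Take $(\phi,\phi')$ as in Lemma 2 with $\rho=1/(4\ln m)$, and run $\pi$ on $\phi$. Consider the events
$$E_{v\alpha}=\{A_{v\alpha u}\text{ occurs and }v^*(\phi')=v\}.$$
They are pairwise disjoint, because $\phi'$ determines $v$ and the run then determines $\alpha$. Each implies that $u$ is requested.

Condition on the $2|\alpha|$ bits defining $H_{v\alpha}$ being equal to one in $\phi$ and being copied to $\phi'$. This has probability $\rho^{2|\alpha|}r_{v\alpha}$. The other coordinates still satisfy the hypothesis of Lemma 2. Apply it with $f$ the probability of $A_{v\alpha u}$ over the coins of $\pi$, and $g=\mathbf 1[v^*=v]$. Their conditional means are $b_{v,\alpha u}$ and $\beta_{v\alpha u}$. Summing over $v$ and $\alpha$ gives
$$\Pr[\pi\text{ requests }u]\ge\rho^{2\theta-2}\sum_{v,\alpha}r_{v\alpha}\,(b_{v,\alpha u}\beta_{v\alpha u})^{1+4\rho}.\tag{4}$$
If all links at cautious users are certain, only $|\alpha|$ bits must be copied, and the exponent of $\rho$ becomes $\theta-1$.

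Now sum (3) over $u$. There are at most $m$ terms, so those with $b\beta<1/m$ contribute at most $1$. Every other term has $(b\beta)^{4\rho}\ge m^{-4\rho}=1/e$. By (4),
$$\sum_u\mathbb ED_u\le1+\Lambda\sum_u\Pr[\pi\text{ requests }u].$$
Finally, $s_v(a)\le\Pr[\pi\text{ requests }v]$ for each $v$. □

**Lemma 4.** *Given any plan $a$, Steps 2–4 send at most $1+\mathrm{cost}(a)\ln n$ requests in expectation. They befriend each $v\in V_C$ with probability at least $\frac12(4\theta)^{-\theta}s_v(a)$.*

*Proof.* Draw the colors, $\tau$ and the request coins in advance. The bits entered in round $j$ were unobserved before that round, and each is either freshly observed or freshly drawn. Therefore $\psi$ has the prior distribution and is independent of the colors, $\tau$ and the coins.

For the cost, note that $x_u\le D_u(a,\psi)$ and
$$\int_0^1\min(1,x/\tau)\,d\tau\le1/n+x\ln n.\tag{5}$$
A cautious user $v$ is requested with probability $\mathbb Ey_v\le\mathbb EY_{v\theta_v}\le s_v(a)$. Summing proves the first claim.

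Fix $v$, write $d=\theta_v$, and drop $v$ from $Y_{vj}$ and $y_v$. Condition on the colors, $\psi$ and a value $\tau\le y$. For $1\le j\le d$, the values $x_u$ of the users of color $j$ that reach $v$ in $\psi$ sum to at least $Y_j\ge\tau$. So one of these users is requested with probability at least $1-1/e$, independently for different $j$. A requested user that reaches $v$ in $\psi$ also does so in reality. Hence
$$\Pr[v\text{ is befriended}]\ge(1-1/e)^d\,\mathbb Ey.\tag{6}$$

To bound $\mathbb Ey$, fix the colors and expand $Y_d$:
$$\mathbb Ey=\sum_\sigma r_{v\sigma}a_{v\sigma}\,\mathbb E[y/Y_d\mid H_{v\sigma}].\tag{7}$$
The sum is over ordered chains $\sigma$ of length $d$ with $a_{v\sigma}>0$. On $H_{v\sigma}$, every $Y_j$ is positive by (1). Given $H_{v\sigma}$ and the bits of colors below $j$, the expectation of $Y_j$ is at most
$$\sum_\alpha\mathbf 1[\psi\in H_{v\alpha}]\Big(a_{v,\alpha\sigma_j}+\sum_ur_{uv}a_{v,\alpha u}\Big)\le2Y_{j-1},$$
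where $\alpha$ ranges over ordered chains of length $j-1$ and we used (1). Iterating gives $\mathbb E[Y_d/Y_j\mid H_{v\sigma}]\le2^{d-j}$. Since $Y_d/y\le\sum_{j=0}^dY_d/Y_j$, we have $\mathbb E[Y_d/y\mid H_{v\sigma}]<2^{d+1}$.

By Jensen's inequality, each conditional expectation in (7) is at least $2^{-d-1}$. A chain of length $d$ is ordered with probability $\theta^{-d}$. Thus $\mathbb Ey\ge2^{-d-1}\theta^{-d}s_v(a)$, and (6) completes the proof. □

**Theorem 1.** *For every fixed $\theta$, ACCU with an average budget and thresholds at most $\theta$ has an*
$$O\big((1+\gamma)\log^{2\theta-1}n\big)\text{-approximation}$$
*that uses at most $\theta+1$ rounds. If all links at cautious users are certain, the ratio is $O((1+\gamma)\log^\theta n)$.*

*Proof.* For each $\phi$, the function $\sum_vs_v(a)+\sum_uD_u(a,\phi)$ takes values in $[0,2m]$ on the unit cube and is $2m$-Lipschitz in the maximum norm. Take a grid of mesh $1/(8m)$, which has at most $(8m+1)^m$ points. By Hoeffding's inequality, $N$ samples estimate the cost at all grid points within $1/2$, except with probability $2(8m+1)^me^{-N/(8m^2)}$. So with $N=O(m^3\log m)$ and probability at least $1-1/n$, the cost of every plan is estimated within $1$.

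Let $\pi^*$ be optimal. On this event, its plan from Lemma 3 is feasible in Step 1. The computed plan therefore has objective value at least $C(\pi^*)$ and true cost at most $\Lambda k+3$. Outside this event, the algorithm sends at most $n$ requests. By Lemma 4, the expected number of requests is at most
$$2+(\Lambda k+3)\ln n\le3\Lambda k\ln n,$$
and the expected benefit is at least $\frac13(4\theta)^{-\theta}C(\pi^*)$.

Run the strategy of Lemma 1 with probability $1/2$, run Algorithm 1 with probability $1/(6\Lambda\ln n)$, and otherwise do nothing. The average budget is respected. By Lemma 1, the ratio is $O((1+\gamma)(4\theta)^\theta\Lambda\ln n)$. The running time is $n^{O(\theta)}$ times a polynomial in the input length. □

The strategy may send many requests in rare runs. When the network consists of small communities, this can be avoided.

**Corollary 1.** *Theorem 1's approximation ratios also hold for the hard budget if every component of the graph of possible links has at most $k/2$ users.*

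*Proof.* Run the strategy of Theorem 1 only with probability $1/4$. Give each component an independent copy of this strategy, which sends its requests inside the component and simulates the rest of the network. Together the copies send at most $k/4$ requests in expectation. Execute them in turn, starting a copy only if at most $k/2$ requests have been sent. The hard budget is respected. By Markov's inequality, each copy starts with probability at least $1/2$, independently of its own outcome. Benefits add over components. □

### C. Arbitrary Thresholds

Let $\ell=\ln2n$ and $t_v=1+\lceil\sqrt{2\theta_v\ell}+\ell\rceil$. Let $\mathrm{OPT}^+$ be the average-budget optimum after each $\theta_v$ is raised to $\theta_v+t_v$. We use three standard facts.

- A sum $N$ of independent Bernoulli variables with mean at least an integer $i$ satisfies $\Pr[N\ge i]\ge1/2$ [13].
- The tail $T(i)=\Pr[N\ge i]$ of such a sum is log-concave in $i$.
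- A martingale starting at zero with increments at most $1$ reaches $s$, while its predictable variance is at most $W$, with probability at most $\exp(-s^2/(2W+2s/3))$ [14]. For $W=\theta_v$ and $s\ge t_v-1$, this is at most $1/(2n)$.

**Theorem 2.** *For arbitrary thresholds, a polynomial-time strategy with average budget $k$ earns*
$$\Omega\big(\mathrm{OPT}^+/((1+\gamma)\log n)\big)$$
*on the original instance. If every $r_{uv}$ is $0$ or $1$, then $\mathrm{OPT}^+$ can be replaced by $\mathrm{OPT}$.*

*Proof.* Maximize $\sum_vB_f(v)y_v$ over $x_u,y_v\in[0,1]$ subject to
$$\sum_ur_{uv}\min(x_u,y_v)\ge\theta_vy_v\ \ \text{for all }v,\qquad\sum_ux_u+\sum_vy_v\le k.\tag{8}$$
This is a linear program. Draw $\tau$ uniformly from $(0,1]$. Request each $u$ independently with probability $\min(1,x_u/\tau)$, and then request each $v$ with $y_v\ge\tau$. By (5), this costs at most $2k\ln n$ in expectation. When $\tau\le y_v$, the expected number of mutual friends of $v$ is at least $\theta_v$. Hence $v$ is befriended with probability at least $y_v/2$.

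Let $\pi$ attain $\mathrm{OPT}^+$. Let $M_v$ be the sum of $r_{uv}$ over the users $u$ that $\pi$ requests while $v$ is not a friend. Call a befriended $v$ *earned* if $M_v\ge\theta_v$, and *lucky* otherwise. The values $x_u=\Pr[u\text{ is requested}]$ and $y_v=\Pr[v\text{ is earned}]$ satisfy (8), because
$$\sum_ur_{uv}\min(x_u,y_v)\ge\mathbb E\big[M_v\mathbf 1[v\text{ is earned}]\big]\ge\theta_vy_v.$$
So the rounding collects at least half of the benefit of earned users.

Let $N$ count all users that reach $v$, with mean $\mu$ and tail $T$. We claim that
$$\Pr[v\text{ is lucky}]\le T(\theta_v)/n.$$
Suppose first that $\mu\ge\theta_v$, so that $T(\theta_v)\ge1/2$. Consider the martingale that adds $\mathbf 1[u\text{ reaches }v]-r_{uv}$ at each request counted in $M_v$. If $v$ is lucky, it exceeds $t_v$ with predictable variance below $\theta_v$. This has probability at most $1/(2n)$.

If $\mu<\theta_v$, put $i=\lfloor\mu\rfloor$. Then $T(i)\ge1/2$ and $T(i+t_v)\le1/(2n)$. Log-concavity gives $T(\theta_v+t_v)\le T(\theta_v)/n$, which proves the claim.

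Thus the benefit of lucky users is matched by the strategy that, with probability $1/n$, requests all reckless users and then all cautious users. It sends at most one request in expectation.

Choose uniformly among this strategy, that of Lemma 1, and the rounding run with probability $1/(2\ln n)$. Lemma 1 gives the stated ratio. If every $r_{uv}$ is $0$ or $1$, then $M_v$ counts mutual friends exactly, so no user is lucky even without a raise. □

**Remark.** In Minimum Density Sub-Collection [6], sets $u$ have costs $c_u>0$, each of $n$ elements $v$ must be covered $\theta_v$ times, and one minimizes the cost per fully covered element. Minimize $\sum_uc_ux_u$ subject to $\sum_vy_v=1$ and the first constraint of (8), with $r$ the incidence matrix. The value $z$ is at most the optimum. Round as above, choosing nothing when $\tau<1/(2n)$. The expected cost is at most $z\ln2n$, and the expected coverage is at least $1/4$. Coverage minus cost$/(8z\ln2n)$ has mean at least $1/8$ and is at most $n$, so it is positive with probability at least $1/(8n)$. Repetition gives an $8\ln2n$ approximation.

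## IV. Hardness Results

In the constructions below, all listed links are certain and all unspecified benefits are zero. The expected benefit of an efficient strategy can be estimated by simulation. A gap between optimal values therefore rules out approximations.

### A. The Hard Budget

The Almost-Exponential Time Hypothesis (Almost-ETH) states that, for every $c>0$, 3SAT on $N$ variables cannot be solved in time $O(2^{N^{1-c}})$. Under it, Manurangsi [15, Theorem 1] shows the following for each $\varepsilon\in(0,1)$. No polynomial-time algorithm distinguishes $N$-vertex graphs with a $\kappa$-clique from those whose $\kappa$-vertex subgraphs all have density at most $\delta=2^{-(\log N)^{1-\varepsilon}}$. His reduction is deterministic, so the randomized hypothesis excludes randomized algorithms.

**Theorem 3.** *Assuming randomized Almost-ETH, ACCU with a hard budget has no $2^{(\log n)^{1-\varepsilon}}$-approximation for any $\varepsilon\in(0,1)$. This holds when $\gamma=0$, all links are certain, and every cautious user has degree and threshold two.*

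*Proof.* Replace each vertex by a *cloud* of $\kappa$ reckless users with acceptance probability $1/\kappa$. For each edge, and each pair of users from its two clouds, create a cautious user with threshold $2$ and benefit $1$, linked to that pair. Set $k=2\kappa^2$. Then $n\le N^4$.

Suppose there is a $\kappa$-clique. Request its clouds, keep one accepting user from each cloud that has one, and request the cautious users between them. This respects the budget and earns at least $(1-1/e)^2\binom\kappa2$.

Suppose instead that all $\kappa$-vertex subgraphs have density at most $\delta$. Choose $h=O(\log N)$ with $h!\ge N^3$. Except with probability $N/h!\le N^{-2}\le\delta$, each cloud has fewer than $h$ users willing to accept. For any strategy, the number $Z$ of reckless friends is dominated by $\mathrm{Bin}(2\kappa^2,1/\kappa)$. By averaging, their clouds span at most $\delta\max(Z,\kappa)^2/2$ edges. Hence
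$$\mathrm{OPT}^{hard}\le\tfrac12h^2\delta\,\mathbb E\max(Z,\kappa)^2+2\kappa^2\delta=O(\delta\kappa^2\log^2N).$$
Applying [15] with $\varepsilon/2$ proves the theorem. □

On these same instances, Theorem 1 gives the ratio $O(\log^2n)$ under the average budget.

### B. The Dependence on $\gamma$

A Label Cover instance is a biregular bipartite graph $(U,W,E)$ with a projection $h_e$ from left labels to right labels on each edge. Labels $a,b$ satisfy $e$ if $h_e(a)=b$. By the PCP theorem and parallel repetition [16], 3SAT of size $N$ reduces to distinguishing fully satisfiable instances from those in which at most a $\delta$ fraction of the edges can be satisfied. The reduction takes time $N^{O(\log(1/\delta))}$ and uses alphabets of size $\delta^{-O(1)}$.

**Theorem 4.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every constant $g>18$, ACCU with an average budget, thresholds two and $\gamma=g$ has no $(g/18)$-approximation.*

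*Proof.* Take $\delta=g^{-3}$. For each vertex $w\in U\cup W$ and each of its labels, create a cloud of $\deg(w)$ reckless users with acceptance probability $1/\deg(w)$. For each edge $e$, create a reckless user $z_e$ who never accepts, with $B_f(z_e)=B_{fof}(z_e)=1$.

For each pair of labels satisfying $e$, and each pair of users from the two corresponding clouds, create a cautious user linked to those two users and to $z_e$. Give it threshold $2$ and benefit $1/g$, so that $\gamma=g$. Set $k=3|E|$.

Given a satisfying labeling, request its clouds and then at most one cautious user per edge. This earns at least $(1-1/e)^2|E|$.

In the other case, let $\ell_w$ count the friends in the clouds of $w$. Every strategy has $\mathbb E\sum_w\deg(w)\ell_w\le3|E|$. So in expectation at most $3|E|/g$ edges have an endpoint with $\ell_w>g$. Label each vertex by a random one of its friends. This shows that at most $\delta g^2|E|$ of the other edges have $z_e$ as a friend-of-friend. Cautious users contribute at most $3|E|/g$ directly. Thus $\mathrm{OPT}\le7|E|/g$, and $(1-1/e)^2/7>1/18$. □

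### C. The Logarithmic Factor

**Theorem 5.** *Unless NP has randomized quasi-polynomial-time algorithms, ACCU with an average budget and arbitrary thresholds has no $(\log n)^{1-\varepsilon}$-approximation for any $\varepsilon\in(0,1)$. This holds when $\gamma=0$ and all probabilities are $0$ or $1$.*

*Proof.* For an integer $L\ge2$, take Label Cover with $\delta=8^{-L}$. Replicating the vertices of each side preserves the value, so assume $|U|=L|W|$. For $j=1,\dots,L$, let $\mathcal B_j$ be a multiset of $2^{O(L)}$ sets of right labels, such that a random member contains each label with probability $2^{-j}$, pairwise independently.

Create a cautious user $(e,j,B)$ for each $e\in E$, $j\le L$ and $B\in\mathcal B_j$. Let $M$ be their number. Each label of a left vertex gets a cloud of $M$ users, and each label of a right vertex gets a cloud of $LM$ users. All cloud users accept.

For $e=(u,w)$, link $(e,j,B)$ to the clouds $(w,b)$ with $b\in B$ and to the clouds $(u,a)$ with $h_e(a)\in B$. Its threshold is $(L+1)M$ and its benefit is $2^j/(|\mathcal B_j||E|)$. Set $k=3|U|M$.

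Requesting the clouds of a satisfying labeling and then all cautious users respects the budget and earns at least $L$.

In the other case, fix the outcome of a strategy. Let $x_{ua}$ and $x_{wb}$ be the requested fractions of the clouds. For $e=(u,w)$, put
$$\mu_e=\sum_ax_{ua}+\sum_bx_{wb},\qquad x'_b=\sum_{a:h_e(a)=b}x_{ua},\qquad t_b=x_{wb}+x'_b/L.$$
The average of $\mu_e$ over edges has expectation at most $3$. The benefit is at most the average over edges of
$$V_e=\sum_{j=1}^L2^j\Pr_{B\in\mathcal B_j}\Big[\sum_{b\in B}t_b\ge1+1/L\Big]\le2^{L+1}.$$
If $\mu_e\ge2^L$, then $V_e\le2\mu_e$.

Call $e$ *agreeing* if $\mu_e<2^L$ and some $b$ has $x_{wb},x'_b\ge1/2$. Choosing labels with probabilities proportional to $x$ satisfies an agreeing edge with probability at least $4^{-L-1}$. Agreeing edges therefore contribute at most $\delta4^{L+1}2^{L+1}=8$ to the average.

For any remaining edge, write $\mu=\mu_e$, so that $\sum_bt_b\le\mu$. A set $B$ counted in $V_e$ is of one of three kinds.

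1. *Some $b\in B$ has $t_b\ge1+1/(2L)$.* Then $x'_b\ge1/2$, so $x_{wb}<1/2$, and hence $x'_b\ge L/2$. There are at most $2\mu/L$ such labels, and each contributes at most $L$.

2. *Otherwise, some $b\in B$ has $t_b\ge1/2$.* The other labels in $B$ then have total weight at least $1/(2L)$. There are at most $2\mu$ choices of $b$. Pairwise independence and Markov's inequality bound the contribution by
$$\sum_j\min(2^j,\,2\mu,\,4L\mu^22^{-j})=O(\mu\log L).$$

3. *All $b\in B$ have $t_b<1/2$.* Then the sum of $t_bt_{b'}$ over ordered pairs of distinct labels in $B$ is at least $1/2$. This has probability at most $2\mu^24^{-j}$, so the contribution is at most
$$\sum_j\min(2^j,\,2\mu^22^{-j})=O(\mu).$$

Thus $\mathrm{OPT}=O(\log L)$, and the gap is $\Omega(L/\log L)$. Since $n=N^{O(L)}$, taking $L=\lceil\log^cN\rceil$ with $c>1/\varepsilon$ proves the theorem. □

## V. Conclusion

The two budgets of ACCU define problems of very different difficulty. With a hard budget, two required mutual friends already make the attack almost polynomially hard to approximate, assuming randomized Almost-ETH. With an average budget, constant thresholds and bounded $\gamma$, a constant number of rounds comes within a polylogarithmic factor of the best adaptive attack.

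Two questions remain open. We do not know the best ratio for a fixed threshold, since Theorem 5 uses large thresholds. We also do not know whether the raise in Theorem 2 can be removed when thresholds are unbounded and responses are uncertain.

## References

[1] X. Li, T. Pan, G. Tong, and K. Pan, "Adaptive crawling with cautious users," in *Proc. IEEE ICDCS*, 2019.

[2] D. Golovin and A. Krause, "Adaptive submodularity: Theory and applications in active learning and stochastic optimization," *J. Artificial Intelligence Research*, 2011.

[3] K. Fujii and S. Sakaue, "Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio," in *Proc. ICML*, 2019.

[4] A. Gupta, V. Nagarajan, and S. Singla, "Adaptivity gaps for stochastic probing: Submodular and XOS functions," in *Proc. SODA*, 2017.

[5] J. Li, Y. Liu, and Y. Zhang, "Adaptivity gaps for stochastic probing with subadditive functions," arXiv:2504.15547, 2025.

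[6] Y. Shi, Y. Ran, Z. Zhang, J. Willson, G. Tong, and D.-Z. Du, "Approximation algorithm for the partial set multi-cover problem," arXiv:1811.08185, 2018.

[7] Y. Ran, Z. Zhang, S. Tang, and D.-Z. Du, "Breaking the $r_{\max}$ barrier: Enhanced approximation algorithms for partial set multicover problem," *INFORMS J. Computing*, 2021.

[8] M. Charikar, "Greedy approximation algorithms for finding dense components in a graph," in *Proc. APPROX*, 2000.

[9] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, 1995.

[10] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geometric and Functional Analysis*, 2013.

[11] M. Ashley, T. Berger-Wolf, P. Berman, W. Chaovalitwongse, B. DasGupta, and M.-Y. Kao, "On approximating four covering and packing problems," arXiv:1102.1006.

[12] E. D. Demaine, U. Feige, M. Hajiaghayi, and M. R. Salavatipour, "Combination can be hard: Approximability of the unique coverage problem," *SIAM J. Computing*, 2008.

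[13] K. Jogdeo and S. M. Samuels, "Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation," *Annals of Mathematical Statistics*, 1968.

[14] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, 1975.

[15] P. Manurangsi, "Almost-polynomial ratio Almost-ETH-hardness of approximating Densest $k$-Subgraph," arXiv:1611.05991, version of October 2026.

[16] R. Raz, "A parallel repetition theorem," *SIAM J. Computing*, 1998.
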